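# A Short Convergence Proof for Distributed Rating Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Isaacman, Ioannidis, Chaintreau and Martonosi proposed a distributed algorithm for predicting ratings of user-generated content. Their main theorem says that its trajectories are asymptotically approximated by solutions of a projected gradient ODE, and that they converge to the limit set of that ODE. We give a short, self-contained proof in the same model: deliveries and ratings are drawn afresh in each timeslot, and the learning rates are square-summable but not summable.

We prove the two assertions in the reverse of the usual order. The iterates are first shown to approach the stationary points of the prediction error. They are then approximated by *constant* solutions, one for each time window. Both steps follow from one inequality, and neither uses any theory of the ODE. The conclusions hold almost surely rather than only in probability. We also give brief proofs of the accompanying results on error reduction and local convergence.

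## 1. INTRODUCTION

A recommender system usually learns by collecting ratings in one place. Isaacman et al. [12] showed that this can be avoided when users both publish and rate content. In their algorithm each user keeps a small profile, and a rating is revealed only to the author of the rated item. These local exchanges nevertheless perform a noisy projected gradient descent on a global prediction error.

Their main guarantee, Theorem 1 of [12], has two parts. Over late time windows the profiles stay close to solutions of a projected ODE, and they converge to its limit set. The proof reduces both parts to a general theorem of Kushner and Yin [13], where most of the work lies. One must extract limits of shifted trajectories, control the accumulated projections, and identify the limits as solutions of an equation whose right-hand side is discontinuous.

This work is unnecessary for a gradient system. The theorem concerns only late times, when the profiles are already close to stationary points, and a stationary point is itself a solution of the ODE. It suffices to show directly that the profiles approach such points, and that they drift away from them only slowly.

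Under the model of Section 3 and the learning rates (3), we prove the following.

- Theorem 1 of [12] holds with almost sure convergence in place of convergence in probability. As in [13], the approximating solution may depend on the window. Apart from calculus and the basic properties of projections, the proof uses only the convergence of $L^2$-bounded martingales.
- The solution started from the current profiles also approximates the trajectory.
- The error does not increase along the ODE, and solutions that start near a local minimum around which the error is convex converge. These are Theorems 2 and 3 of [12]. Our proofs need no formula for the projection on a simplex and no Lagrange multipliers.

Section 2 reviews earlier proofs and Section 3 recalls the model. Section 4 describes the algorithm and states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2. RELATED WORK

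The ODE method [3, 13] first establishes approximation by the ODE and then deduces the long-run behavior of the iterates. Borowski and Miasojedow [6] report a gap in the equicontinuity step of Theorem 5.2.1 of [13], a companion of the theorem used in [12]. They close it for boxes, whereas the constraint set here is a product of simplices. Treatments through differential inclusions [5, 9, 10, 15] allow more general constraints or objectives. They also rely on compactness in a space of paths, and they typically reach stationary points through a Sard-type condition on critical values. We need neither ingredient.

A second approach compares the iterates with a solution started at the same point. Bianchi and Hachem [4] treat monotone operators in this way. Zheng and Lamperski [17] obtain quantitative bounds for projected stochastic gradient descent by restarting the ODE periodically. This approach requires the flow to exist and its discretization error to be estimated, and convergence to the limit set needs a further argument. We compare the iterates only with fixed points.

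The closest work is that of Davis and Drusvyatskiy [8] and of Li and Milzarek [14]. The former introduced the Moreau envelope as a potential for projected and proximal stochastic methods. The latter used it to prove almost sure approach to the stationary set. Our Lemma 2 is essentially a case of their result, and its potential is taken from [8]. The proof in [14] uses the differentiability of the envelope, the Lipschitz continuity of its gradient, and a general convergence theorem proved by an excursion argument. We measure progress by the gap between the error and its envelope, which makes these steps unnecessary. The fact about real sequences that ends the lemma is classical (see, e.g., [1]). Our main departure is to deduce the ODE approximation *from* this lemma, an order of argument that we have not seen elsewhere.

The remaining tools are standard. Inequality (7b) is the usual starting point for analyzing projected gradient methods. The orthogonality argument for Theorem 2 appears in [2, 5], and the argument for Theorem 3 is the classical one for convex gradient flows [7].

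## 3. SYSTEM MODEL

We use the model of [12].

### 3.1 Content Sharing

There are finite sets $\mathcal N$ of producers and $\mathcal M$ of consumers. In timeslot $k=1,2,\dots$, the variable $a_{i,j}(k)\in\{0,1\}$ indicates whether producer $i$ delivers an item to consumer $j$. Let $\mathcal H_k$ be the $\sigma$-field generated by everything that precedes timeslot $k$, including the initial profiles. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal H_k]$.

**ASSUMPTION 1.** *Given $\mathcal H_k$, we have $a_{i,j}(k)=1$ with a fixed probability $\lambda_{i,j}$.*

### 3.2 Content Ratings

A delivered item receives a rating $r_{i,j}(k)$ from a finite set $\mathcal O$.

**ASSUMPTION 2.** *Given $\mathcal H_k$ and $a_{i,j}(k)=1$, we have $r_{i,j}(k)=o$ with a fixed probability $\tilde\pi^o_{i,j}$.*

These express the i.i.d. assumptions of [12] in the form in which its proof uses them: each timeslot is drawn independently of the whole past. Different pairs may be dependent within a timeslot. No low-rank assumption is made.

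## 4. DISTRIBUTED RATING PREDICTION

### 4.1 Problem Formulation

Producer $i$ holds a probability vector $p_i\in\mathbb R^d$. Consumer $j$ holds $q_j=(q_j^o)_{o\in\mathcal O}$, where $q_j^o\in\mathbb R_+^d$ and $\sum_o q^o_{j,f}=1$ for every coordinate $f$. We collect all profiles in one vector $x$, which ranges over a compact convex set $D$. The prediction error is the polynomial

$$E(x)=\sum_{i,j}\lambda_{i,j}\sum_{o}\big(\tilde\pi^o_{i,j}-\langle p_i,q_j^o\rangle\big)^2. \tag{1}$$

Norms are Euclidean unless indicated otherwise. The projection $\Pi$ on $D$ acts on each profile separately. It is nonexpansive, and $\Pi(v)$ is the unique $w\in D$ such that $\langle v-w,u-w\rangle\le0$ for all $u\in D$.

### 4.2 The Learning Algorithm

Each delivery from $i$ to $j$ in timeslot $k$, with rating $r$, triggers the updates

$$p_i\leftarrow p_i+\gamma_k\sum_o\big(\mathbb 1_{r=o}-\langle p_i,q_j^o\rangle\big)q_j^o, \tag{2a}$$

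$$q_j^o\leftarrow q_j^o+\gamma_k\big(\mathbb 1_{r=o}-\langle p_i,q_j^o\rangle\big)p_i,\qquad o\in\mathcal O. \tag{2b}$$

The updates may occur in any order, and may use values sent earlier in the same timeslot. At the end of the timeslot $\Pi$ is applied. The learning rates are deterministic and satisfy

$$\gamma_k\ge0,\qquad \sum_k\gamma_k=\infty,\qquad \sum_k\gamma_k^2<\infty. \tag{3}$$

Let $x_k\in D$ be the profiles at the start of timeslot $k$. Put $t_k=\sum_{l\le k}\gamma_l$, and let $x(\tau)=x_k$ for $t_k\le\tau<t_{k+1}$.

### 4.3 Convergence Properties

The ODE of [12] adds to $-\nabla E$ the minimum force that keeps the state in $D$. Substituting the definition of that force gives

$$\dot y=\lim_{\delta\downarrow0}\frac{\Pi\big(y-\delta\nabla E(y)\big)-y}{\delta}. \tag{4}$$

A *solution* is a locally absolutely continuous curve in $D$ that satisfies (4) at almost every time. The *limit set* consists of the limit points of solutions as time tends to infinity. The set of *stationary points* is

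$$S=\{u\in D:\ \langle\nabla E(u),x-u\rangle\ge0\ \text{ for all }x\in D\}. \tag{5}$$

It is compact, and it is nonempty because it contains the minimizers of $E$ on $D$. If $u\in S$, then $\Pi(u-\delta\nabla E(u))=u$ for all $\delta>0$. Hence the constant curve $y\equiv u$ solves (4), and $S$ is contained in the limit set.

*Approximation by the ODE.*

**THEOREM 1.** *Under Assumptions 1 and 2 and condition (3), the following hold with probability one.*

*(a) $\operatorname{dist}(x_k,S)\to0$. In particular, the profiles converge to the limit set of (4).*

*(b) There are solutions $y_k:\mathbb R_+\to D$ of (4) such that, for every $T>0$,*

$$\sup_{t_k\le\tau\le t_k+T}\|x(\tau)-y_k(\tau)\|\longrightarrow0\qquad\text{as }k\to\infty. \tag{6}$$

The sum of maximum norms used in [12] is at most $|\mathcal N|+|\mathcal M|$ times the norm in (6), so this implies Theorem 1 of [12]. The solution $y_k$ may depend on $k$ and on the sample path. This is how we read "solutions" in [12], and it is what the theorem of [13] invoked there provides. Neither proof shows that the profiles converge to a single point, and we make no such claim.

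Our $y_k$ are constant, but nothing is lost by this choice.

**PROPOSITION 1.** *Under the same hypotheses, with probability one, (6) also holds for any solutions $y_k:[t_k,\infty)\to D$ with $y_k(t_k)=x_k$.*

Such solutions exist, since a projected ODE with a Lipschitz field on a convex polyhedron is solvable from every initial point [11]. None of our proofs uses this fact.

*Error reduction and local convergence.*

**THEOREM 2.** *Every solution of (4) satisfies $\frac{d}{dt}E(y)=-\|\dot y\|^2\le0$ at almost every time.*

**THEOREM 3.** *Let $x^*$ be a local minimum of $E$ on $D$, and let $E$ be convex on a neighborhood of $x^*$ in $D$. There is a $\delta>0$ such that every solution of (4) that starts within $\delta$ of $x^*$ converges to a point $\bar x$ with $E(\bar x)=E(x^*)$.*

## 5. CONCLUSIONS

For this algorithm, approximation by the ODE is a consequence of the approach to stationary points, and both follow from a one-step bound on squared distances. After Lemma 1, the proof of Theorem 1 uses only that $D$ is compact and convex and that $E$ has a Lipschitz gradient. It does rely on the mean update being a gradient, so it does not replace the ODE method for general vector fields.

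# APPENDIX

## A. PROOF OF THEOREM 1

We first bound the effect of one timeslot, as Lemma 1 of [12] does.

**LEMMA 1.** *There are constants $C$ and $k_0$, and uniformly bounded $\mathcal H_{k+1}$-measurable vectors $G_k$ with $\mathbb E_kG_k=\nabla E(x_k)$, such that for all $k\ge k_0$ and $u\in D$ we have $\gamma_k\le1$ and*

$$\|x_{k+1}-x_k\|\le C\gamma_k, \tag{7a}$$

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2+\gamma_k\langle G_k,u-x_k\rangle+C\gamma_k^2. \tag{7b}$$

**PROOF.** Let $e^r_{i,j}(x)=\sum_o(\mathbb 1_{r=o}-\langle p_i,q_j^o\rangle)^2$. The increments in (2) are the two blocks of $-\frac12\gamma_k\nabla e^r_{i,j}$. Put

$$G_k=\sum_{i,j:\ a_{i,j}(k)=1}\nabla e_{i,j}^{\,r_{i,j}(k)}(x_k).$$

The gradient $\nabla e^r_{i,j}$ is affine in the indicators $\mathbb 1_{r=o}$, so Assumptions 1 and 2 give $\mathbb E_kG_k=\nabla E(x_k)$.

A timeslot has at most $m=2|\mathcal N||\mathcal M|$ block updates. Let $b\ge1$ bound the first partial derivatives of all the $e^r_{i,j}$ on the set $D'$ of points within distance $1$ of $D$ in the maximum norm. Choose $k_0$ so that $mb\gamma_k\le1$ for $k\ge k_0$. By induction, during the first $s\le m$ updates every coordinate stays within $sb\gamma_k\le1$ of its value in $x_k$. So every gradient is evaluated at a point of $D'$ within $O(\gamma_k)$ of $x_k$. These gradients are Lipschitz on $D'$, whence

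$$x_{k+1}=\Pi\big(x_k-\tfrac12\gamma_kG_k+O(\gamma_k^2)\big),$$

with a deterministic implied constant. Since $\Pi$ is nonexpansive and fixes $x_k$ and $u$, we obtain (7a) at once, and (7b) by expanding the square. □

From now on $k\ge k_0$. Let $L>0$ be a Lipschitz constant of $\nabla E$ on $D$. For $x\in D$, Taylor's formula and (5) give, respectively,

$$\langle\nabla E(x),u-x\rangle\le E(u)-E(x)+L\|x-u\|^2\qquad(u\in D), \tag{8}$$

$$\langle\nabla E(x),u-x\rangle\le\langle\nabla E(x)-\nabla E(u),u-x\rangle\le L\|x-u\|^2\qquad(u\in S). \tag{9}$$

Part (a) comes from combining (7b) with (8), and part (b) from combining it with (9).

**LEMMA 2.** *With probability one, $\operatorname{dist}(x_k,S)\to0$.*

**PROOF.** For $x,u\in D$, define

$$\Phi(x,u)=E(u)+L\|x-u\|^2,\qquad V(x)=\min_{u\in D}\Phi(x,u),\qquad g=E-V.$$

Taking $u=x$ shows that $0\le V\le E$, so $g\ge0$. As a minimum of uniformly Lipschitz functions, $V$ is Lipschitz, and so is $g$. If $g(x)=0$, then $x$ minimizes $\Phi(x,\cdot)$ on $D$. The gradient of that function at $x$ is $\nabla E(x)$, so $x\in S$. By compactness of $D$, it therefore suffices to prove that $g_k:=g(x_k)\to0$.

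For each fixed $u\in D$, (7b) and (8) give

$$\mathbb E_kV(x_{k+1})\le\mathbb E_k\Phi(x_{k+1},u)\le\Phi(x_k,u)+L\gamma_k\big(\Phi(x_k,u)-E(x_k)\big)+LC\gamma_k^2.$$

Taking the infimum over a countable dense set of $u$ yields

$$\mathbb E_kV(x_{k+1})\le V(x_k)-L\gamma_kg_k+LC\gamma_k^2.$$

Take expectations and sum over $k$. Since $V$ is bounded and $\sum\gamma_k^2<\infty$, the series $\sum\gamma_kg_k$ has finite mean. It is therefore finite almost surely.

By (7a), $|g_{k+1}-g_k|\le c\gamma_k$ for some constant $c$, so

$$|g_{k+1}^2-g_k^2|\le2c\gamma_kg_k+c^2\gamma_k^2.$$

The right-hand side is summable, so $g_k$ converges. Its limit is $0$, because $\sum\gamma_kg_k<\infty=\sum\gamma_k$. □

This proves (a). For (b), put $\xi_k=G_k-\nabla E(x_k)$. By (3), the partial sums of $\sum\gamma_k\xi_k$ and of $\sum\gamma_k\langle\xi_k,x_k\rangle$ are martingales bounded in $L^2$. Such martingales converge almost surely [16, §12.1]. As $D$ is bounded, it follows that almost surely

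$$\varepsilon_k:=\sup_{n\ge k,\ u\in D}\ \sum_{l=k}^{n-1}\Big(\gamma_l\langle\xi_l,u-x_l\rangle+C\gamma_l^2\Big)\longrightarrow0.$$

Let $u_k$ be the point of $S$ nearest to $x_k$, with ties broken lexicographically. Sum (7b) with $u=u_k$ and apply (9). For all $n\ge k$,

$$\|x_n-u_k\|^2\le s_n:=\operatorname{dist}(x_k,S)^2+\varepsilon_k+L\sum_{l=k}^{n-1}\gamma_l\|x_l-u_k\|^2.$$

Hence $s_{n+1}\le(1+L\gamma_n)s_n\le e^{L\gamma_n}s_n$. If $t_k\le\tau\le t_k+T$, then $x(\tau)=x_n$ for some $n\ge k$ with $\sum_{l=k}^{n-1}\gamma_l\le\gamma_k+t_n-t_k\le T+1$. Therefore

$$\sup_{t_k\le\tau\le t_k+T}\|x(\tau)-u_k\|^2\le e^{L(T+1)}\big(\operatorname{dist}(x_k,S)^2+\varepsilon_k\big)\longrightarrow0. \tag{10}$$

The constant curves $y_k\equiv u_k$ solve (4), which proves (b). □

## B. PROOFS OF PROPOSITION 1 AND THEOREM 2

Both results rest on the continuous-time counterpart of (7b).

**LEMMA 3.** *At every time at which a solution $y$ satisfies (4), and for all $u\in D$,*

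$$\langle\dot y+\nabla E(y),u-y\rangle\ge0,\qquad\text{that is,}\qquad\frac12\frac{d}{dt}\|y-u\|^2\le\langle\nabla E(y),u-y\rangle. \tag{11}$$

**PROOF.** By (4), $w_\delta:=\Pi(y-\delta\nabla E(y))=y+\delta\dot y+o(\delta)$. The characterization of $\Pi$ gives $\langle w_\delta-y+\delta\nabla E(y),u-w_\delta\rangle\ge0$. Divide by $\delta$ and let $\delta\downarrow0$. □

*Proof of Proposition 1.* By (11) and (9), $\frac{d}{dt}\|y_k-u_k\|^2\le2L\|y_k-u_k\|^2$ almost everywhere. So $\|y_k(\tau)-u_k\|\le e^{LT}\operatorname{dist}(x_k,S)$ for $t_k\le\tau\le t_k+T$. Lemma 2, (10) and the triangle inequality now give (6). □

*Proof of Theorem 2.* At an interior time $t$ where (4) holds, take $u=y(t+h)$ and $u=y(t-h)$ in (11). Dividing by $h$ and letting $h\downarrow0$ gives $\langle\dot y+\nabla E(y),\dot y\rangle=0$. Hence $\frac{d}{dt}E(y)=\langle\nabla E(y),\dot y\rangle=-\|\dot y\|^2$. □

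## C. PROOF OF THEOREM 3

Choose $\delta$ so that on $B=\{x\in D:\|x-x^*\|\le2\delta\}$ the function $E$ is convex and is minimized at $x^*$. Let $u\in B$ satisfy $E(u)=E(x^*)$. While $y$ lies in $B$, (11) and convexity give

$$\frac12\frac{d}{dt}\|y-u\|^2\le E(x^*)-E(y)\le0. \tag{12}$$

Suppose that $\|y(0)-x^*\|\le\delta$, and take $u=x^*$. The distance from $y$ to $x^*$ cannot increase before it reaches $2\delta$, so $y$ stays in $B$ forever. Integrating (12) gives

$$\int_0^\infty\big(E(y(t))-E(x^*)\big)\,dt\le\delta^2/2.$$

Thus $E(y(t))\to E(x^*)$ along some sequence of times tending to infinity. Since $B$ is compact, $y$ has a limit point $\bar x\in B$ with $E(\bar x)=E(x^*)$. By (12) with $u=\bar x$, the distance $\|y(t)-\bar x\|$ is nonincreasing. It tends to $0$ along a sequence of times, so $y(t)\to\bar x$. □
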